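# Ziv's Decoder is the Best Finite-State-Universal Decoder for the Typical Random Code over Positive Memoryless Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziv's Lempel–Ziv decoder attains the random coding error exponent of maximum likelihood (ML) decoding on every finite-state channel. We ask what this guarantee costs the typical random code when the channel is in fact memoryless. For fixed composition codes of rate $R>0$ and every discrete memoryless channel (DMC) with positive transition probabilities, we find the exact exponent. It is the usual random coding formula with one added constraint, $I(X;Y)-H(Y|X)\le 2R$. No decoder with the same guarantee does better on any such channel, even if it is designed for that channel. Consequently, all these decoders fall strictly short of ML decoding at low rates, on every positive DMC of nonzero capacity.

Expurgation improves $2R$ to $R$, and no fixed composition code that keeps the guarantee can exceed the formula with $0$ in place of $2R$. These two bounds meet at zero rate. They also determine the positive DMCs on which a code that keeps the guarantee can beat the random coding exponent. For the binary symmetric channel with uniform composition, this is possible if and only if the crossover probability is below $p^*\approx 0.01505$.

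**Index Terms:** Error exponent, expurgated code, finite-state channel, Lempel–Ziv algorithm, typical random code, universal decoding.

## 1 Introduction

For a randomly drawn codebook $\mathcal C_n$ of rate $R$, the typical random code (TRC) exponent is

$$E_{\rm trc}(R)=\lim_{n\to\infty}-\tfrac1n\,\mathbb E[\log P_{\rm e}(\mathcal C_n)]. \tag{1}$$

At low rates it can exceed the random coding exponent, because the average of $P_{\rm e}(\mathcal C_n)$ is then dominated by rare codebooks containing close pairs of codewords.

Barg and Forney [1] computed (1) for the binary symmetric channel (BSC). Nazari *et al.* [12] bounded it for general DMCs, and Merhav [11] found it exactly for decoding metrics that depend on the joint type of a codeword and the output. Tamir and Merhav [13], [14] asked whether the gain of the typical code, and that of the expurgated code, survive when the decoder does not know the DMC. They studied Goppa's maximum mutual information (MMI) decoder [8] and its stochastic version. For expurgated codes, the question goes back to Csiszár and Körner [4].

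The other classical universal decoder is due to Ziv [15]. It is based on incremental parsing, and it attains the ML random coding exponent on all unifilar finite-state channels. Lapidoth and Ziv [10] extended this to general finite-state channels. Feder and Lapidoth [6], and recently Elkayam and Feder [5], treated broader families and obtained deterministic codes with the same guarantee. The benchmark in all these works is the random coding exponent, and by that measure, allowing for memory costs nothing. Universality is known to have a price in erasure/list decoding [9]. To our knowledge, the TRC exponent of Ziv's decoder has not been studied. The formula of [11] does not apply to it, since Ziv's metric is not a function of the joint type.

In this work we show that, for the typical code, allowing for memory has a cost, and we compute it for fixed composition codes over positive DMCs. The TRC exponent of Ziv's decoder is obtained by restricting the minimization in the random coding exponent to test channels with $I(X;Y)-H(Y|X)\le2R$. Our main result is the matching converse, which covers every decoder that attains the ML random coding exponent on all unifilar channels. Thus there is no trade-off between positive DMCs within this class of decoders: Ziv's decoder is best on all of them at once.

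Our second result concerns codes that are not typical. We give an expurgated bound, and a converse for all fixed composition codes that keep the finite-state guarantee. The two agree at zero rate for every positive DMC. Under an explicit condition saying that the channel is noisy enough, they yield the best exponent at every rate.

Section 2 fixes notation, and Section 3 gives the model and the known facts that we use. Section 4 states the results. Section 5 proves the theorems from five lemmas, which are established in the appendices.

## 2 Notation Conventions

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, logarithms are natural, and $[t]_+=\max\{t,0\}$. Sequences of length $n$ are written in bold face. We fix a distribution $Q$ on $\mathcal X$ with positive rational entries and entropy $H_X$. The length $n$ runs over the integers for which the type class $\mathcal T_n(Q)$ is nonempty. The empirical conditional entropy of $\boldsymbol x$ given $\boldsymbol y$ is $\hat H_{\boldsymbol{xy}}(X|Y)$.

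A channel is *positive* if all its transition probabilities are positive. Throughout, $W$ is a positive DMC. For a test channel $V$ from $\mathcal X$ to $\mathcal Y$, let $(X,Y)\sim Q\times V$, write $QV$ for the law of $Y$, and set

$$I(V)=I(X;Y),\qquad h(V)=H(Y|X),\qquad D(V)=D(V\|W|Q),\qquad \Delta(V)=I(V)-h(V).$$

The functions $I$, $D$ and $\Delta$ are continuous and convex, and $D$ is strictly convex. Standard estimates on type classes [3, Ch. 2] are used without comment.

## 3 Problem Setting and Background

### 3.1 Problem Setting

Fix $R>0$. The random codebook $\mathcal C_n$ consists of $M=\lceil e^{nR}\rceil$ independent codewords, uniform on $\mathcal T_n(Q)$. A decoder $\phi$ chooses a message from the codebook and the channel output, possibly at random. It need not be based on a metric. We write $P_{\rm e}(\mathcal C,\phi,K)$ for the error probability on a channel $K$, averaged over the messages. We write $\bar P_n(K)$ for the ensemble average of this probability under ML decoding for $K$. The lower and upper limits in (1), for the channel $W$ and the decoder $\phi$, are $\underline E_{\rm trc}(\phi)$ and $\overline E_{\rm trc}(\phi)$.

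A *unifilar finite-state channel* from $\mathcal X$ to $\mathcal Y$ has the form

$$K(\boldsymbol y|\boldsymbol x)=\prod_{i=1}^nK(y_i|x_i,\sigma_i),\qquad \sigma_{i+1}=q(\sigma_i,x_i,y_i),$$

with finitely many states and a fixed initial state.

A decoder $\phi$ is *universal* if, for every such channel,

$$\mathbb E[P_{\rm e}(\mathcal C_n,\phi,K)]\le e^{o(n)}\bar P_n(K). \tag{2}$$

A *universal scheme* is a sequence of deterministic codes $\mathcal C_n$ of composition $Q$, with $\frac1n\log|\mathcal C_n|\to R$, together with a decoder $\phi$, such that for every such channel,

$$P_{\rm e}(\mathcal C_n,\phi,K)\le e^{o(n)}\bar P_n(K). \tag{3}$$

The $o(n)$ terms may depend on $K$.

### 3.2 Background

The random coding and sphere-packing exponents of $W$ are

$$E_{\rm r}(R)=\min_V\{D(V)+[I(V)-R]_+\},\qquad E_{\rm sp}(R)=\min_{V:\,I(V)\le R}D(V).$$

Codes of composition $Q$ and asymptotic rate $R$ have error probability at least $e^{-nE_{\rm sp}(R)-o(n)}$ under any decoder [3, Ch. 10].

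Let $d(x,x')=-\log\sum_y\sqrt{W(y|x)W(y|x')}$. By the union–Bhattacharyya bound (see [11], [12]), the TRC exponent of ML decoding is at least

$$E_{\rm B}(R)=\min\{\mathbb E\,d(X,X')+I(X;X')\}-R,$$

where the minimum is over joint laws with both marginals $Q$ and $I(X;X')\le2R$.

Ziv's decoder $\phi_{\rm Z}$ parses $(x_1,y_1),\dots,(x_n,y_n)$ incrementally into distinct phrases. Let $c_l$ be the number of complete phrases whose $y$-part is the $l$-th distinct $y$-phrase. The decoder minimizes $u(\boldsymbol x,\boldsymbol y)=\sum_lc_l\log c_l$ over the codewords. Ties are always resolved in favor of the smallest index.

Ziv [15] proved that $\phi_{\rm Z}$ satisfies (2). His metric also satisfies, for some $\gamma_n\to0$ and all $\boldsymbol x,\boldsymbol y,t$,

$$u(\boldsymbol x,\boldsymbol y)\le n\hat H_{\boldsymbol{xy}}(X|Y)+n\gamma_n,\qquad |\{\boldsymbol x':u(\boldsymbol x',\boldsymbol y)\le t\}|\le e^{t+n\gamma_n}. \tag{4}$$

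The second inequality is [15, Lemma 2]. The first follows from his permutation argument. Permuting phrases with equal $y$-parts produces $\prod_lc_l!$ distinct sequences of the same conditional type, and there are only $O(n/\log n)$ phrases.

## 4 Main Results

For $\theta\ge0$, define

$$E(R,\theta)=\min_{V:\ \Delta(V)\le\theta}\{D(V)+[I(V)-R]_+\}. \tag{5}$$

This function is at least $E_{\rm r}(R)$ and is 1-Lipschitz in $R$. It is nonincreasing in $\theta$ and, by compactness, right-continuous in $\theta$.

### 4.1 Typical Random Codes

**Theorem 1.** *Let $W$ be a positive DMC and let $R>0$.*

*(a) The TRC exponent of Ziv's decoder exists and equals $E(R,2R)$.*

*(b) Every universal decoder $\phi$ satisfies $\overline E_{\rm trc}(\phi)\le E(R,2R)$.*

The constraint has a geometric meaning. It can be written as

$$H(X|Y)+H(Y|X)\ge H_X-2R.$$

The left side is the Rokhlin metric, the entropic counterpart of the sum form of information distance [2]. In this metric, the codewords of a typical code are asymptotically at least $2(H_X-2R)$ apart. Ziv's decoder corrects every output within half that distance. Theorem 1 says that on the remaining outputs, a universal decoder gains nothing in the exponent from the code being typical.

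The loss relative to ML decoding is strict.

**Corollary 1.** *If $E_{\rm B}(R)>E_{\rm r}(R)$, then $E(R,2R)<E_{\rm B}(R)$. In particular, on every positive DMC of nonzero capacity and at all sufficiently small rates, no universal decoder attains the TRC exponent of ML decoding.*

On the BSC with uniform $Q$, the MMI decoder does attain $E_{\rm B}(R)$. Indeed, it errs only if another codeword, or the complement of one, is at least as close to the output as the transmitted word, so the same union bound applies. On this channel, the gap in Corollary 1 is therefore caused by the allowance for memory.

The same loss appears when the MMI decoder is applied to long blocks. Let $\phi_\ell$ minimize the empirical conditional entropy of the non-overlapping input $\ell$-blocks given the corresponding output $\ell$-blocks. Thus $\phi_1$ is the MMI decoder.

**Proposition 1.** *For a positive DMC and $R>0$, we have $\underline E_{\rm trc}(\phi_\ell)\ge E(R,2R)$ for every $\ell$, and $\overline E_{\rm trc}(\phi_{j!})\to E(R,2R)$ as $j\to\infty$.*

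**Remark.** Theorem 1 of [13] asserts that MMI and ML decoding have equal TRC exponents on every DMC. We do not use that assertion, and it fails in this generality. Let $Q$ be uniform and binary, and let $Y=(Y_1,Y_2)$, where $Y_1$ is the output of a BSC with crossover probability $0.01$ and $Y_2$ is an independent fair bit. In [13, eqs. (8)–(9)], take $X'$ independent of $(X,Y_1)$ and $Y_2=X'$. This bounds the MMI exponent at low rates by $\log2-R<0.694$, whereas $E_{\rm B}(0^+)\approx0.807$.

### 4.2 Expurgated Codes

**Theorem 2.** *Let $R>0$.*

*(a) There is a universal scheme, consisting of Ziv's decoder and expurgated codes that do not depend on the channel, such that for every positive DMC $W$,*

$$\liminf_{n\to\infty}-\tfrac1n\log P_{\rm e}(\mathcal C_n,\phi_{\rm Z},W)\ge E(R,R).$$

*(b) For every universal scheme and every positive DMC $W$,*

$$\limsup_{n\to\infty}-\tfrac1n\log P_{\rm e}(\mathcal C_n,\phi,W)\le E(R,0).$$

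In part (b), both the code and the decoder may be tailored to $W$. Let $E_{\rm u}(R)$ be the supremum of the exponents that universal schemes of rate $R$ attain on $W$. Let $V^*$ be the unique minimizer of $D(V)+I(V)$.

**Corollary 2.** *For a positive DMC, $\lim_{R\downarrow0}E_{\rm u}(R)=E(0,0)$. Moreover:*

*(i) If $\Delta(V^*)\le0$, then $E_{\rm u}(R)=E_{\rm r}(R)$ for all $R>0$.*

*(ii) If $\Delta(V^*)>0$, then $E_{\rm u}(R)>E_{\rm r}(R)$ for $0<R<\Delta(V^*)$.*

In case (ii), we do not determine $E_{\rm u}(R)$ between zero rate and the critical rate $I(V^*)$.

**Example.** Let $W$ be the BSC with crossover probability $0<p<1/2$, and let $Q$ be uniform. By convexity and symmetry, it suffices to use binary symmetric test channels. With crossover probability $v$, we have $\Delta=\log2-2h_{\rm b}(v)$, where $h_{\rm b}$ is the binary entropy function. The channel $V^*$ has $v^*=\sqrt p/(\sqrt p+\sqrt{1-p})$.

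Let $v_R\le1/2$ solve $h_{\rm b}(v_R)=\frac12\log2-R$. For $R<\frac12\log2-h_{\rm b}(v^*)$, the TRC exponent of Ziv's decoder is

$$v_R\log\frac1p+(1-v_R)\log\frac1{1-p}+R.$$

At all other rates it is $E_{\rm r}(R)$. Since $v_0\approx0.11003$, a universal scheme can beat $E_{\rm r}$ at some rate if and only if

$$p<p^*=\frac{v_0^2}{v_0^2+(1-v_0)^2}\approx0.01505.$$

For $p=0.001$ and $R\downarrow0$, the random coding exponent is $0.632$, the best universal exponent is $0.761$, and the ML exponent of the typical code is $1.381$.

## 5 Proofs of Theorems 1 and 2

### 5.1 The Direct Parts

The following lemma is proved in Appendix A by a Gilbert-type counting argument.

**Lemma 1.** *Let $\phi$ minimize a metric satisfying (4). With probability tending to one, $\mathcal C_n$ has a subcode $\mathcal C_n'$ of size at least $M/2$ such that, for all positive DMCs $W$,*

$$P_{\rm e}(\mathcal C_n,\phi,W)\le e^{-nE(R,2R)+o(n)},\qquad P_{\rm e}(\mathcal C_n',\phi,W)\le e^{-nE(R,R)+o(n)}.$$

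*The $o(n)$ terms are deterministic and may depend on $W$.*

Since $\log P_{\rm e}\le0$ always, the lemma gives $\underline E_{\rm trc}(\phi_{\rm Z})\ge E(R,2R)$. As $\phi_{\rm Z}$ is universal, Theorem 1(a) will follow from Theorem 1(b).

For Theorem 2(a) we must also secure (3), which we do by derandomizing in the spirit of [6]. Enumerate the automata $(q,\sigma_1)$ by $j=1,2,\dots$. For a channel built on automaton $j$, the probability $K(\boldsymbol y|\boldsymbol x)$ depends only on the type $P$ of the sequence $(\sigma_i,x_i,y_i)_{i\le n}$. The number $t_j(n)$ of these types is polynomially bounded in $n$.

Let $N_{j,P}$ count the pairs $(m,\boldsymbol y)$ of type $P$ for which $\phi_{\rm Z}$ does not output $m$. By Markov's inequality, with probability at least $1-\pi^2/24>1/2$,

$$N_{j,P}\le4j^2t_j(n)\,\mathbb EN_{j,P}\quad\text{for all }j,P.$$

For each large $n$, choose a codebook satisfying this and the conclusion of Lemma 1. By (2), these codebooks satisfy (3). Passing to $\mathcal C_n'$ at most doubles each error probability. This proves Theorem 2(a).

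### 5.2 A Decoy Channel

For the converses we construct a finite-state channel, the decoy, whose output is tied to its input through a hash function. Some outputs of $W$ for one message are also possible outputs of the decoy for another message. A universal decoder must assign almost all of them to the other message, and this produces errors on $W$.

**Parameters.** Let $V$ be a positive test channel with rational entries and $I(V)>R$. Abbreviate $I=I(V)$, $h=h(V)$ and $D=D(V)$.

By convexity, the largest mutual information $I_{\max}$ among test channels is attained by a deterministic map $f:\mathcal X\to\mathcal Y$, so $I_{\max}=H(f(X))$. Being positive, $V$ is a nontrivial mixture of the channel with uniform rows and some other channel. Hence $I<I_{\max}$. Also $h>0$, so we can fix $J$ with

$$I<J<\min\{I_{\max},\,I+h\}. \tag{6}$$

We then choose, in this order, a small $\epsilon>0$, a sufficiently small $\delta>0$, and a sufficiently large $k$ such that all the numbers $kQ(x)V(y|x)$ are integers. Finally, $n\to\infty$. The notation $O(\epsilon)$ denotes a quantity of either sign, with an implied constant depending only on $Q,W,R,V,J$. Lemmas 2–5 are understood with this order of choices.

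**Good blocks.** A block $a\in\mathcal X^k$ is *good* if its type is within $\ell_1$-distance $\delta$ of $Q$, and *bad* otherwise. For good $a$, let $S(a)\subseteq\mathcal Y^k$ be a conditional type class given $a$, obtained by rounding $V$. It is exactly the $V$-shell when $a\in\mathcal T_k(Q)$. Let $\mathcal S$ be the union of the sets $S(a)$. For $c\in S(a)$,

$$|S(a)|=e^{k(h+O(\epsilon))},\qquad W(c|a)=e^{-k(D+h+O(\epsilon))},\qquad |\mathcal S|=e^{k(I+h+O(\epsilon))}. \tag{7}$$

**Labels.** Apply $f$ to blocks letter by letter, and put $b=\lfloor e^{k(I_{\max}-J)}\rfloor$. Partition $\{f(a):a\text{ good}\}$ into as few cells of size at most $b$ as possible. Do the same for its complement in $\mathcal Y^k$. Let $\mathcal L$ be the set of all cells and $\mathcal L_0$ the set of cells of the first kind. The *label* $\lambda(a)$ of any block $a$ is the cell containing $f(a)$. We have

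$$L:=|\mathcal L_0|=e^{k(J+O(\epsilon))},\qquad |\mathcal L|\le|\mathcal Y|^k/b+2. \tag{8}$$

**Lemma 2.** *There is a surjection $g:\mathcal Y^k\to\mathcal L$ such that, for all good $a$,*

$$|\mathcal S\cap g^{-1}(z)|\le e^{k(I+h-J+O(\epsilon))}\qquad(z\in\mathcal L), \tag{9}$$

$$|\mathcal T_k(QV)\cap g^{-1}(z)|=e^{k(I+h-J+O(\epsilon))}\qquad(z\in\mathcal L_0), \tag{10}$$

$$|S(a)\cap g^{-1}(z)|\le e^{k([h-J]_++O(\epsilon))}\qquad(z\in\mathcal L_0). \tag{11}$$

*If $J<h$, then (11) holds with equality.*

**The decoy.** Let $G(\cdot|z)$ be the equal mixture of the uniform distributions on $g^{-1}(z)$ and on $\mathcal S\cap g^{-1}(z)$. If the second set is empty, use only the first.

Write $n=(s+1)k+r$ with $0\le r<k$. Split $\boldsymbol x$ into blocks $x^{(0)},\dots,x^{(s)}$ and a tail of length $r$, and likewise $\boldsymbol y$. The decoy $K_{\rm d}$ emits a uniform block $y^{(0)}$. For $i\ge1$ it draws $y^{(i)}$ from $G(\cdot|\lambda(x^{(i-1)}))$, and the output is truncated at time $n$.

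The delay of one block makes $K_{\rm d}$ causal. It is a unifilar finite-state channel that does not depend on $n$: its state holds the previous label and the current partial input and output blocks.

The output reveals the *label string* $\Lambda(\boldsymbol x)=(\lambda(x^{(0)}),\dots,\lambda(x^{(s-1)}))$, because $g(y^{(i)})=\lambda(x^{(i-1)})$. For a random codeword $\boldsymbol X$, the sequence $f(\boldsymbol X)$ is uniform on a type class of size $e^{nI_{\max}-o(n)}$. At most $b^s|\mathcal Y|^{2k}$ of its values share a label string. The union bound therefore gives

$$\bar P_n(K_{\rm d})\le e^{-n(J-R)+o(n)}. \tag{12}$$

**Contested outputs.** For a code $\mathcal C=\{\boldsymbol x_m\}$, call a pair $(m,\boldsymbol y)$ *contested* if both of the following hold:

1. For all but at most $\epsilon s$ indices $i\in\{1,\dots,s\}$, the block $x_m^{(i)}$ is good and $y^{(i)}\in S(x_m^{(i)})$.
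2. There is a *rival* $m'\ne m$ with $K_{\rm d}(\boldsymbol y|\boldsymbol x_{m'})>0$.

Let $N(\mathcal C)$ be the number of contested pairs. Any blocks $y^{(1)},\dots,y^{(s)}$ whose $g$-values form $\Lambda(\boldsymbol x_{m'})$ can be completed to a sequence $\boldsymbol y$ with $K_{\rm d}(\boldsymbol y|\boldsymbol x_{m'})>0$.

**Lemma 3.** *For every code and every decoder,*

$$N(\mathcal C)\le|\mathcal C|\,e^{nO(\epsilon)}\left[e^{n(D+h)}P_{\rm e}(\mathcal C,\phi,W)+e^{n(I+h-J)}P_{\rm e}(\mathcal C,\phi,K_{\rm d})\right].$$

**Lemma 4.** *If $J-h<2R$, then with probability tending to one, the random codebook satisfies*

$$N(\mathcal C_n)\ge e^{n(2R+h-J+O(\epsilon))}. \tag{13}$$

**Lemma 5.** *If $J<h$, then the codes of every universal scheme satisfy (13) for all large $n$.*

Lemmas 2 and 3 are proved in Appendix B, and Lemmas 4 and 5 in Appendices C and D.

### 5.3 The Converse Parts

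Take $\theta=2R$ for Theorem 1(b) and $\theta=0$ for Theorem 2(b). Let $V_0$ attain $E(R,\theta)$. If $I(V_0)\le R$, then $E(R,\theta)\ge E_{\rm sp}(R)$, and the sphere-packing bound finishes the proof.

Otherwise, fix $\eta>0$. The channel with uniform rows has $\Delta=-\log|\mathcal Y|<0$. Mix a little of it into $V_0$, and then approximate by a rational channel. This gives a positive rational $V$ with

$$I>R,\qquad I-h<\theta,\qquad D+I-R<E(R,\theta)+\eta.$$

Choose $J$ in (6) so close to $I$ that $J-h<\theta$ and $J<I+\eta$. By universality and (12),

$$P_{\rm e}(\mathcal C_n,\phi,K_{\rm d})\le e^{-n(J-R-\epsilon)}. \tag{14}$$

For a universal scheme, (14) holds for all large $n$. For a universal decoder and a random codebook, it holds with probability tending to one, by Markov's inequality. Lemmas 5 and 4 give (13) in the same two senses.

By (14), the decoy term in Lemma 3 contributes at most

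$$e^{n(2R+h-J-(J-I)+O(\epsilon))}.$$

Since $J>I$, this is negligible compared with (13) when $\epsilon$ is small. The other term must therefore account for (13), and so

$$P_{\rm e}(\mathcal C_n,\phi,W)\ge e^{-n(D+J-R+O(\epsilon))}\ge e^{-n(E(R,\theta)+2\eta+O(\epsilon))}. \tag{15}$$

Letting $\epsilon\to0$ and then $\eta\to0$ proves Theorem 2(b).

Every code with at least two messages has $P_{\rm e}\ge\frac12(\min_{x,y}W(y|x))^n$. Hence the codebooks violating (15) contribute $o(1)$ to (1), and Theorem 1(b) follows as well. ∎

## Appendix A

### Proof of Lemma 1

For $\boldsymbol x,\boldsymbol x'\in\mathcal T_n(Q)$, write $\boldsymbol x\to_\theta\boldsymbol x'$ if some $\boldsymbol y$, whose conditional type $V$ given $\boldsymbol x$ has $\Delta(V)\ge\theta$, satisfies $u(\boldsymbol x',\boldsymbol y)\le u(\boldsymbol x,\boldsymbol y)$.

The $V$-shell of $\boldsymbol x$ has at most $e^{nh(V)}$ elements. For each of them, (4) gives

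$$\mathbb P\{u(\boldsymbol X',\boldsymbol y)\le u(\boldsymbol x,\boldsymbol y)\}\le e^{-nI(V)+o(n)}, \tag{A.1}$$

where $\boldsymbol X'$ is a random codeword and the $o(n)$ term is uniform. Summing over $\boldsymbol y$ and $V$, we obtain

$$\mathbb P\{\boldsymbol x\to_\theta\boldsymbol X'\}\le e^{-n(\theta-\gamma_n')}, \tag{A.2}$$

where $0\le\gamma_n'\to0$ does not depend on $\theta$ or $\boldsymbol x$.

Let $N_V$ count the pairs $(m,\boldsymbol y)$ such that $\boldsymbol y$ is in the $V$-shell of $\boldsymbol x_m$ and $u(\boldsymbol x_{m'},\boldsymbol y)\le u(\boldsymbol x_m,\boldsymbol y)$ for some $m'\ne m$. Apply (A.1), the union bound truncated at one, and Markov's inequality. With probability tending to one,

$$N_V\le Me^{n(h(V)-[I(V)-R]_+)+o(n)}\quad\text{for all conditional types }V.$$

On this event, consider any subcode of size at least $M/2$ in which no two messages are related by $\to_\theta$. All its errors have $\Delta(V)<\theta$. Its error probability on any $W$ is therefore at most

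$$\frac2M\sum_{V:\,\Delta(V)<\theta}N_V\,e^{-n(D(V)+h(V))}\le e^{-nE(R,\theta)+o(n)}.$$

For $\theta=2R+\gamma_n'+n^{-1/2}$, (A.2) shows that the expected number of related pairs tends to zero. So the whole code qualifies with probability tending to one.

For $\theta=R+\gamma_n'+n^{-1/2}$, delete each $m$ such that $\boldsymbol x_m\to_\theta\boldsymbol x_{m'}$ for some $m'\ne m$. The expected fraction deleted tends to zero, so the remaining subcode qualifies with probability tending to one.

Right-continuity of $E(R,\cdot)$ completes the proof. ∎

## Appendix B

### Proof of Lemma 2

Draw the values $g(c)$ independently from the equal mixture of the uniform laws on $\mathcal L_0$ and on $\mathcal L$. Every label has probability at most $1/L$, and every label in $\mathcal L_0$ has probability at least $1/(2L)$.

For $F\subseteq\mathcal Y^k$ and $z\in\mathcal L$, the Chernoff bounds give

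$$\mathbb P\{|F\cap g^{-1}(z)|>6\max(|F|/L,\,k^2)\}\le2^{-6k^2}.$$

If $z\in\mathcal L_0$ and $|F|\ge k^2L$, they also give

$$\mathbb P\{|F\cap g^{-1}(z)|<|F|/(4L)\}\le e^{-k^2/16}.$$

Apply these to $F=\mathcal S$, to $F=\mathcal T_k(QV)$ and to all the sets $S(a)$. There are only $e^{O(k)}$ pairs $(F,z)$, so with probability tending to one none of these events occurs. For small $\epsilon$, the condition $|F|\ge k^2L$ holds for $\mathcal T_k(QV)$ by (6), and it holds for $S(a)$ when $J<h$. Together with (7) and (8), this yields all the stated estimates.

Finally, (8) gives $|\mathcal Y|^k/|\mathcal L|\ge b/3$. So $g$ fails to be surjective with probability at most $|\mathcal L|e^{-b/6}$, which tends to zero because $b$ grows exponentially in $k$. ∎

### Proof of Lemma 3

Every block $c$ satisfies $G(c|g(c))\ge\frac12|\mathcal Y|^{-k}$. For $c\in\mathcal S$, (9) improves this to $G(c|g(c))\ge e^{-k(I+h-J+O(\epsilon))}$.

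Let $(m,\boldsymbol y)$ be contested, with rival $m'$. The exceptional blocks, the initial block and the tail cost a factor $e^{nO(\epsilon)}$ under either channel. For $W$ this uses positivity. Thus, by (7),

$$W(\boldsymbol y|\boldsymbol x_m)\ge e^{-n(D+h+O(\epsilon))},\qquad K_{\rm d}(\boldsymbol y|\boldsymbol x_{m'})\ge e^{-n(I+h-J+O(\epsilon))}. \tag{B.1}$$

Let $\pi(m|\boldsymbol y)$ be the probability that the decoder outputs $m$. With both sums running over the contested pairs,

$$N(\mathcal C)=\sum\big(1-\pi(m|\boldsymbol y)\big)+\sum\pi(m|\boldsymbol y).$$

By (B.1), the first sum is at most $|\mathcal C|e^{n(D+h+O(\epsilon))}P_{\rm e}(\mathcal C,\phi,W)$.

For the second sum, select one rival for each contested pair and group the terms by $(m',\boldsymbol y)$. The messages in a group are distinct and differ from $m'$, so the group contributes at most $1-\pi(m'|\boldsymbol y)$. By (B.1), the second sum is at most $|\mathcal C|e^{n(I+h-J+O(\epsilon))}P_{\rm e}(\mathcal C,\phi,K_{\rm d})$. ∎

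## Appendix C

### Proof of Lemma 4

Call a codeword *regular* if all its $s+1$ full blocks have type $Q$. Since $nQ$ and $kQ$ are integer vectors, so is $rQ$. A random codeword is therefore regular with probability at least $(k+1)^{-|\mathcal X|(s+2)}\ge e^{-n\epsilon}$.

Put $M_1=\lceil e^{n(R-2\epsilon)}\rceil$. With probability tending to one, there are at least $2M_1$ regular codewords. Condition on the set of their indices, and name the first $2M_1$ of them $\boldsymbol X_1,\dots,\boldsymbol X_{M_1},\boldsymbol X_1',\dots,\boldsymbol X_{M_1}'$. All their full blocks are independent and uniform on $\mathcal T_k(Q)$.

For $a,a'\in\mathcal T_k(Q)$, let

$$\nu(a,a')=|S(a)\cap g^{-1}(\lambda(a'))|,$$

and let $A$ be uniform on $\mathcal T_k(Q)$. The shell $S(A)$ lies in $\mathcal T_k(QV)$. By symmetry, it contains each element of that class with probability $e^{-k(I+O(\epsilon))}$. Hence (10) gives

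$$\mathbb E\,\nu(A,a')=e^{k(h-J+O(\epsilon))}\quad\text{for every }a'. \tag{C.1}$$

Since cells have size at most $b$, we also have $\mathbb P\{\lambda(A)=z\}\le e^{-k(J+O(\epsilon))}$ for every $z$. Summing over the elements of $S(a)$ gives

$$\mathbb E\,\nu(a,A)\le e^{k(h-J+O(\epsilon))}\quad\text{for every }a. \tag{C.2}$$

Define

$$Z_{ij}=\prod_{t=1}^s\nu\big(X_i^{(t)},X_j'^{(t-1)}\big),\qquad Z=\sum_{i,j}Z_{ij}.$$

By (C.1), $\mu:=\mathbb EZ_{ij}=e^{n(h-J+O(\epsilon))}$. By (C.1) and (C.2), the conditional mean of $Z_{ij}$ given either codeword is at most $\mu e^{nO(\epsilon)}$. By (11), $Z_{ij}\le\mu e^{n([J-h]_++O(\epsilon))}$.

The variables $Z_{ij}$ and $Z_{i'j'}$ are independent unless $i=i'$ or $j=j'$. Therefore

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le e^{nO(\epsilon)}\left(\frac{e^{n[J-h]_+}}{M_1^2}+\frac2{M_1}\right).$$

Since $[J-h]_+<2R$, this tends to zero for small $\epsilon$. Thus $Z\ge\frac12\mathbb EZ$ with probability tending to one.

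Now discard each $j$ such that $\Lambda(\boldsymbol X_j')=\Lambda(\boldsymbol X_{j'}')$ for some $j'\ne j$. Given $\boldsymbol X_i$ and $\boldsymbol X_j'$, this happens with probability at most $M_1e^{-n(J+O(\epsilon))}$, which tends to zero because $J>R$. The discarded part of $Z$ thus has mean $o(\mathbb EZ)$. With probability tending to one, the remaining part is at least

$$\tfrac14M_1^2\mu=e^{n(2R+h-J+O(\epsilon))}.$$

Each choice of blocks counted by $Z_{ij}$ can be completed to a contested pair for the message of $\boldsymbol X_i$, with the message of $\boldsymbol X_j'$ as rival. The blocks determine the label string, and hence the retained index $j$. So all these contested pairs are distinct, and (13) follows. ∎

## Appendix D

### Proof of Lemma 5

We first use (3) on a second channel to show that most blocks of most codewords are good.

We may assume that $\delta<I-R$. By continuity, there is a DMC $U$ with $I(U)=R+\delta$. Define a block channel by

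$$U_k(\cdot|a)=\begin{cases}U^{k}(\cdot|a),&a\text{ good},\\ (QU)^{k},&a\text{ bad},\end{cases}$$

where the superscript $k$ denotes a product measure. Used with a delay of one block, like the decoy, it defines a unifilar channel $K'$.

Under the input law $Q^k$, the joint laws induced by $U_k$ and by $U^k$ differ in total variation by $o(1)$ as $k\to\infty$. Their mutual informations therefore differ by $o(k)$, so that of $U_k$ exceeds $kR$ for large $k$. Gallager's bound [7] then shows that $\bar P_n(K')$ decays exponentially. The restriction to a type class costs only a polynomial factor in that bound, since the uniform law on $\mathcal T_n(Q)$ is at most $(n+1)^{|\mathcal X|}Q^n$. By (3), the error probability of the scheme on $K'$ tends to zero.

Let $\beta_n$ be the fraction of bad blocks among $x^{(0)},\dots,x^{(s-1)}$, averaged over the code, and put $\kappa=1+\max_x\log(1/Q(x))$. The divergence $D(U_k(\cdot|a)\|(QU)^k)$ vanishes for bad $a$. For good $a$ it is at most $k(R+\kappa\delta)$, because $D(U(\cdot|x)\|QU)\le\log(1/Q(x))$. Fano's inequality gives

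$$nR-o(n)\le sk(1-\beta_n)(R+\kappa\delta)+k\log|\mathcal Y|.$$

Hence $\limsup_n\beta_n\le\kappa\delta/R\le\epsilon/10$ for small $\delta$.

Call a codeword *flat* if at most $\epsilon s/2$ of its full blocks are bad. By Markov's inequality, at least three quarters of the codewords are flat when $n$ is large.

Next, (3) and (12) show that the error probability on the decoy tends to zero. So the probabilities of correct decoding on the decoy, summed over the flat codewords, total at least $|\mathcal C_n|/2$. Codewords that agree in both $\Lambda(\boldsymbol x)$ and $\lambda(x^{(s)})$ have the same output law, and together contribute at most one to this sum. The flat codewords therefore have at least $|\mathcal C_n|/(2|\mathcal L|)$ distinct label strings. Choose one flat representative for each string.

Fix a flat $\boldsymbol x_m$ and a representative $\boldsymbol x_{m'}$ with $m'\ne m$. For all but at most $\epsilon s$ indices $i$, both $x_m^{(i)}$ and $x_{m'}^{(i-1)}$ are good. At each such index, the equality case of (11) supplies $e^{k(h-J+O(\epsilon))}$ choices of

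$$y^{(i)}\in S(x_m^{(i)})\cap g^{-1}\big(\lambda(x_{m'}^{(i-1)})\big).$$

At the other indices, take any element of $g^{-1}(\lambda(x_{m'}^{(i-1)}))$, which exists because $g$ is surjective.

This produces $e^{n(h-J+O(\epsilon))}$ contested pairs $(m,\boldsymbol y)$, and different representatives produce different sequences $\boldsymbol y$. There are $e^{2nR-o(n)}$ choices of $(m,m')$, which proves (13). ∎

## Appendix E

### Proof of Corollary 1

Take a symmetric law of $(X,X')$ with marginals $Q$, and extend it by

$$P(y|x,x')=e^{d(x,x')}\sqrt{W(y|x)W(y|x')}.$$

Let $V$ be the law of $Y$ given $X$, which is also its law given $X'$. The number $d(x,x')$ is the mean of the divergences of $P(\cdot|x,x')$ from $W(\cdot|x)$ and from $W(\cdot|x')$. By symmetry, $\mathbb E\,d(X,X')=D(V)+I(X';Y|X)$. Therefore

$$\mathbb E\,d(X,X')+I(X;X')=D(V)+I(X';X,Y)\ge D(V)+I(V), \tag{E.1}$$

$$\Delta(V)\le I(X';X,Y)-h(V)=I(X;X')-H(Y|X,X'). \tag{E.2}$$

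By convexity, $E_{\rm B}(R)$ has a symmetric minimizer. Its channel $V$ satisfies $D(V)+I(V)-R\le E_{\rm B}(R)$ by (E.1). It satisfies $\Delta(V)<2R$ by (E.2) and the positivity of $W$.

Let $V_{\rm r}$ attain $E_{\rm r}(R)$. If $\Delta(V_{\rm r})\le2R$, then $E(R,2R)=E_{\rm r}(R)<E_{\rm B}(R)$. Otherwise, some mixture $V_t=(1-t)V+tV_{\rm r}$ with $0<t<1$ has $\Delta(V_t)=2R$. Then $I(V_t)>R$, and convexity gives

$$E(R,2R)\le D(V_t)+I(V_t)-R\le(1-t)E_{\rm B}(R)+tE_{\rm r}(R)<E_{\rm B}(R).$$

If the capacity is nonzero, then $E_{\rm B}(R)\to\bar d:=\mathbb E_{Q\times Q}\,d>0$ as $R\downarrow0$. Mix $Q\times Q$ with weight $t$ on the coupling $X=X'$. The left side of (E.1) becomes $(1-t)\bar d+O(t^2)$, so $E_{\rm r}(0)<\bar d$. Hence $E_{\rm B}(R)>E_{\rm r}(R)$ for all small $R$. ∎

### Proof of Proposition 1

Let $u_\ell$ be $\lfloor n/\ell\rfloor$ times the empirical conditional entropy of the $\ell$-blocks. Subadditivity and concavity of conditional entropy give $u_\ell\le n\hat H_{\boldsymbol{xy}}(X|Y)$. Counting conditional block types gives the second part of (4). The lower bound now follows from Lemma 1.

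For the upper bound, use the decoy without its delay: draw $y^{(i)}$ from $G(\cdot|\lambda(x^{(i)}))$ for $0\le i\le s$, and let the tail be uniform. Lemmas 3 and 4 hold with the same proofs, after shifting the block index of the rival.

Let $\ell$ be a multiple of $k$. Each output block confines $f(x^{(i)})$ to a cell of size at most $b$. So, for every possible output of a codeword $\boldsymbol x$,

$$u_\ell(\boldsymbol x,\boldsymbol y)\le u_\ell(f(\boldsymbol x),\boldsymbol y)+u_\ell(\boldsymbol x,f(\boldsymbol x))\le n(I_{\max}-J)+n(H_X-I_{\max})=n(H_X-J).$$

By (4), the average error probability of $\phi_\ell$ on this decoy is at most $e^{-n(J-R)+o(n)}$. This was the only use of universality in the proof of Theorem 1(b). Hence, for every $\eta>0$, there is a $k$ such that $\overline E_{\rm trc}(\phi_\ell)\le E(R,2R)+\eta$ for all multiples $\ell$ of $k$. These include $j!$ for all $j\ge k$. ∎

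### Proof of Corollary 2

Theorem 2 gives $E_{\rm r}(R)\le E(R,R)\le E_{\rm u}(R)\le E(R,0)$. By the continuity properties of (5), both $E(R,R)$ and $E(R,0)$ tend to $E(0,0)$ as $R\downarrow0$.

For $R\le I(V^*)$, the channel $V^*$ is the unique minimizer in $E_{\rm r}(R)$. If $R<\Delta(V^*)$, then $R\le I(V^*)$ and $V^*$ is infeasible for $E(R,R)$. This proves (ii).

If $\Delta(V^*)\le0$ and $R\le I(V^*)$, then $V^*$ is feasible for $E(R,0)$, so $E(R,0)=E_{\rm r}(R)$. If $R>I(V^*)$, any $V$ with $I(V)>R$ can be moved toward $V^*$ until its mutual information equals $R$, without increasing $D+I$. Thus $E_{\rm r}(R)=E_{\rm sp}(R)$, and the sphere-packing bound completes the proof of (i). ∎
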